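# Optimal estimation of a low rank plus sparse inverse covariance matrix, with square-root dependence on the residual degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farnè and Montanari (2023) estimate regression coefficients by inverting ALCE, a low rank plus sparse estimate of the predictor covariance matrix. With latent eigenvalues of order $p^\alpha$ and at most order $p^\delta$ nonzero residual covariances per row, they bound the spectral error of the inverse by $p^{\alpha+\delta}\sqrt{\log p/n}$. We construct a polynomial-time estimator whose error is of order $\sqrt{(p^{1-\alpha}+p^\delta+\log p)/n}$ for Gaussian data with a bounded residual spectrum, under a much weaker form of their minimum signal condition. This rate is minimax optimal. It involves the square root of the residual degree, whereas the bounds for POET are linear in the degree. We also show that no algebraically consistent ALCE solution avoids the linear dependence. The upper bound extends to sub-Gaussian data, unbounded residual spectra and arbitrarily small residual covariances.

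**KEYWORDS** approximate factor model, minimax rate, precision matrix, sparsity, weak factors

## 1 | INTRODUCTION

The coefficient vector in the linear regression of a response $y$ on $p$ predictors $x$ is $\beta=\Sigma_X^{-1}\sigma_{XY}$. Least squares substitutes the sample covariance matrix $\hat\Sigma_X$ for $\Sigma_X$, and breaks down when $p$ exceeds the sample size. RIDGE (Hoerl & Kennard, 1970) restores invertibility by adding a multiple of the identity. If the predictors follow an approximate factor model, one can instead use the decomposition $\Sigma_X=L^*+S^*$, with $L^*$ of low rank and $S^*$ sparse.

Farnè and Montanari (2023) take this route. They invert the ALCE estimate $\hat\Sigma_A=\hat L_A+\hat S_A$ of Farnè and Montanari (2020), whose components solve

$$\min_{L,S}\ \|\hat\Sigma_X-L-S\|_F+\psi_A\|L\|_*+\rho_A\|S\|_1. \tag{1}$$

Suppose that the nonzero eigenvalues of $L^*$ have order $p^\alpha$, $\alpha\in(1/2,1]$, and that each row of $S^*$ has at most $d\asymp p^\delta$ nonzeros, $\delta\in[0,1/2]$. Their Theorem 1 gives

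$$\|\hat\Sigma_A^{-1}-\Sigma_X^{-1}\|=O_P\big(p^{\alpha+\delta}\sqrt{\log p/n}\big). \tag{2}$$

This bound tends to zero only if $n$ is much larger than $p$.

Better bounds are known for other estimators. For pervasive factors ($\alpha=1$), POET attains $d(\sqrt{\log p/n}+p^{-1/2})$ (Fan et al., 2013). Residual covariance estimation under weaker factors is treated by Wang and Fan (2017), Fan and Liao (2022) and Fan et al. (2024). The spectral bounds of this kind known to us multiply an entrywise error by $d$. Cai and Zhou (2012) showed that the order $d\sqrt{\log p/n}$ is unavoidable over general sparse classes, even without factors.

That lower bound is driven by entries too small to detect, and the conditions behind (2) exclude such entries. Without factors, thresholding then finds the support (see El Karoui, 2008). On a known support, the error is $\sqrt{d/n}$ up to logarithms (Chen et al., 2012; Levina & Vershynin, 2012). With latent factors, finding the support is not enough. Removing estimated factors distorts the residual covariances, and this distortion must itself be controlled in spectral norm without losing a factor $d$.

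In this paper we show that this can be done in polynomial time, for weak as well as pervasive factors. Let $\lambda$ be a lower bound on the nonzero eigenvalues of $L^*$. Suppose that at most $k$ of the $d$ nonzeros in each row of $S^*$ lie below a multiple of $\sqrt{\log p/n}$. In the Gaussian setting of Theorem 2, the minimax rate for $\Sigma_X^{-1}$ is

$$\varepsilon_n=\min\left\{1,\ \sqrt{\frac{p}{n(1+\lambda)}}+\sqrt{\frac{d+\log p}{n}}+k\sqrt{\frac{\log p}{n}}\right\}. \tag{3}$$

Thus only the undetectable entries have a linear cost. The conditions behind (2) give $k=0$, and our estimator does not need to know $k$.

Section 2 presents the model and the estimator. Section 3 states the results, Section 4 compares rates, and Section 5 concludes. All proofs are in Section S1.

### 1.1 | Notation

The eigenvalues $\lambda_i(M)$ of a symmetric matrix are in decreasing order. We use the following norms:

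1. $\|M\|$, $\|M\|_F$ and $\|M\|_*$ are the spectral, Frobenius and nuclear norms.
2. $\|M\|_1$ and $\|M\|_\infty$ are the sum and the maximum of the absolute entries.
3. $\|M\|_{2,\infty}$ is the largest Euclidean norm of a row.

The submatrix of rows indexed by $I$ is $M_I$, the entrywise product is $\circ$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The map $\mathcal H_\tau$ sets to zero all entries of absolute value at most $\tau$. Positive constants $c,C$ may change from line to line. They depend only on $K$ and $\kappa$ below and, in Theorem 2, on $\gamma$. No constant has been optimized.

## 2 | THEORETICAL FRAMEWORK

Let $x=Bf+\epsilon$, where the $r\ge1$ factors $f$ and the residual $\epsilon$ are centered and uncorrelated, with covariance matrices $I_r$ and $S^*$. Then

$$\Sigma_X=L^*+S^*,\qquad L^*=BB'.$$

We observe $2n$ independent copies of $x$. The factor 2 is for convenience in splitting the sample.

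**Definition 1** (Farnè & Montanari, 2023). A pair $(L,S)$ is *algebraically consistent* if $L\succeq0$ has rank $r$, $S\succ0$, and $S$ has the same sign pattern as $S^*$.

Let the columns of $U$ be an orthonormal basis of the range of $L^*$, and put

$$\nu=\|U\|_{2,\infty}^2,\qquad s=\max(1,\|S^*\|),\qquad q=r+\log p.$$

Fix $K\ge2$ and $\kappa>0$, and let $c_0=10^{-6}$.

**Assumption 1.** For every $u\in\mathbb R^p$, $\|u'x\|_{\psi_2}\le\kappa(u'\Sigma_Xu)^{1/2}$.

**Assumption 2.** $L^*$ has rank $r$ and $\lambda_r(L^*)\ge\lambda$. Each row of $S^*$ has at most $d$ nonzeros, $\lambda_p(S^*)\ge1/K$ and $\max_iS^*_{ii}\le K$. Moreover, $\nu d\le c_0$.

**Assumption 3.** For a sufficiently large constant $C_0$,

$$n\ge C_0\,q(d+q),\qquad \lambda\ge C_0\big(s+p/n+d\sqrt{\log p/n}\big).$$

There is no upper bound on $\lambda_1(L^*)$, and $f$ and $\epsilon$ need not be independent. Assumption 2 implies $s\le Kd$.

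Set $\rho=C_1\sqrt{\log p/n}$, where $C_1\ge1$ is a large constant chosen before $C_0$. We call an entry of $S^*$ *weak* if $0<|S^*_{ij}|\le\rho$, and define

$$b=\Big\|\big(|S^*_{ij}|\,\mathbb 1\{|S^*_{ij}|\le\rho\}\big)_{ij}\Big\|.$$

If each row has at most $k$ weak entries, then $b\le k\rho$.

We compare these assumptions with those behind (2), which come from Theorem 1 of Farnè and Montanari (2020). That theorem takes $r=O(\log p)$. It requires the nonzero off-diagonal entries of $S^*$ to be at least of order $p^\alpha/\sqrt n$, so $b=0$ for large $p$. Its incoherence condition gives $\nu=O(rp^{-2\delta})$, so $\nu d\to0$ when $\delta>0$. In that setting, for large $p$, Assumption 3 reduces to

$$n\ge C\{p^{1-\alpha}+(p^\delta+\log p)\log p\}.$$

The two sets of hypotheses are not literally nested. We take sub-Gaussianity in the joint sense, bound the residual variances, and use a different incoherence constant when $\delta=0$.

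We now define the estimator. Let $\hat\Sigma_0$ and $\hat\Sigma$ be the averages of $xx'$ over the first and second halves of the sample. Let $A$ contain $r$ leading orthonormal eigenvectors of $\hat\Sigma_0$. For symmetric $Z$ and $\psi\ge0$, put

$$\mathcal N_\psi(Z)=ZA(A'ZA+\psi I_r)^{-1}A'Z.$$

With $a=1000$, let $\rho_t=\max(\rho,2^{-t}K)$ and $\psi_t=ad(\rho_t-\rho)$. Starting from $S_0=0$, iterate

$$S_{t+1}=\mathcal H_{\rho_t/4}\big(\hat\Sigma-\mathcal N_{\psi_t}(\hat\Sigma-S_t)\big). \tag{4}$$

Let $t_0=\lceil\log_2(K/\rho)\rceil$ and $T=t_0+\lceil\log_2d\rceil$. The output is

$$\hat S=S_T,\qquad \hat L=\mathcal N_0(\hat\Sigma-\hat S),\qquad \hat\Omega=(\hat L+\hat S)^{-1}. \tag{5}$$

We set $\hat\Omega=0$ instead if an inverse does not exist, or if either $\hat L\succeq0$ or $\hat S\succeq I/(2K)$ fails. Each iteration costs $O(p^2r)$ operations.

Several ingredients are borrowed. Alternating a low rank step with decreasing hard thresholds is the strategy of Netrapalli et al. (2014), who also use an incoherence condition of the type $\nu d\le c_0$. The map $\mathcal N_0$ is the Nyström approximation (see Gittens & Mahoney, 2016). Estimating factors through weights that are independent of the noise is the idea of Fan and Liao (2022). The combination (4) has an exact error formula. We use it to show that the iteration contracts first in maximum norm and then, once $\psi_t=0$, in spectral norm.

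## 3 | ESTIMATION FRAMEWORK

Put $\omega=\sqrt{sd\log p/n}$. If $x$ is Gaussian, every statement below also holds with $\omega=s\sqrt{(d+\log p)/n}$.

**Theorem 1.** *Under Assumptions 1–3, the following hold with probability at least $1-p^{-2}$.*

*(i) $\hat L\succeq0$ has rank $r$, and $|\hat S_{ij}-S^*_{ij}|\le\min(|S^*_{ij}|,\rho)$ for all $i,j$.*

*(ii) $\|\hat S-S^*\|\le C(\omega+b)$.*

*(iii) The estimated inverse satisfies*

$$\|\hat\Omega-\Sigma_X^{-1}\|\le C\left(\sqrt{\frac{sp}{n\lambda}}+\omega+b\right).$$

*If also $b=0$ and $\omega\le c$, then $(\hat L,\hat S)$ is algebraically consistent on the same event.*

For Gaussian data with bounded $s$, $b=0$, $\lambda\asymp p^\alpha$ and $d\asymp p^\delta$, part (iii) becomes

$$\|\hat\Omega-\Sigma_X^{-1}\|\le C\sqrt{\frac{p^{1-\alpha}+p^\delta+\log p}{n}}. \tag{6}$$

Even with sub-Gaussian data, $s\asymp d$ and all off-diagonal nonzeros weak, the bound has order $\sqrt{p^{1+\delta-\alpha}/n}+p^\delta\sqrt{\log p/n}$. This still improves on (2) by a factor of at least order $p^{1/4}$.

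In the setting of (2), the inputs $r$ and $d$ need not be known exactly. By (S1) below, $r$ is the number of eigenvalues of $\hat\Sigma_0$ above $C(\sqrt p+p/n)$, for large $p$. Also, when $\lambda\ge4aKd$, the proof applies unchanged with $\psi_t=0$ and $T=t_0+\lceil\log_2p\rceil$. This condition holds for large $p$ because $\alpha>\delta$.

We next show that each term of (3) is necessary. Let $\mathcal C(r,d,k,\lambda)$ be the set of matrices $L^*+S^*$ satisfying Assumption 2, with $\|S^*\|\le K$ and at most $k$ weak entries per row.

**Theorem 2.** *Let $x$ be Gaussian and fix $\gamma\in(0,1/2)$. Suppose that $n\ge C_0q(d+q)$, $rd\le c_0p/8$, $0\le k\le\min(d-1,p^{1/2-\gamma})$ and $\lambda\ge0$. With $\varepsilon_n$ as in (3),*

$$\inf_{\tilde\Omega}\ \sup_{\Sigma_X\in\mathcal C(r,d,k,\lambda)}P\big(\|\tilde\Omega-\Sigma_X^{-1}\|\ge c\,\varepsilon_n\big)\ge\tfrac18,$$

*where the infimum is over all estimators. If in addition $\lambda\ge d$ or $d^2\log p\le p$, a polynomial-time estimator has error at most $C\varepsilon_n$ with probability at least $1-p^{-2}$, uniformly over the class.*

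The rate (6) cannot in general be obtained by retuning (1) while keeping algebraic consistency.

**Theorem 3.** *Let $x$ be Gaussian, $C\le d\le c_0p/8$, $n\ge C_0d^2\log p$ and $\lambda\ge0$. There is $\Sigma_X\in\mathcal C(1,d,0,\lambda)$ such that, with probability at least $0.9$, every algebraically consistent solution of (1), for every pair of tuning parameters, satisfies*

$$\|\hat\Sigma_A^{-1}-\Sigma_X^{-1}\|\ge c\,d/\sqrt n.$$

*The same holds if the loss in (1) is squared or the diagonal of $S$ is not penalized.*

Hence such solutions are suboptimal by a power of $p$ whenever $2\delta>1-\alpha$. We finally return to regression.

**Corollary 1.** *Suppose that Assumptions 1–3 hold with $s\le K$, and that $\eta=\sqrt{p/(n\lambda)}+\omega+b\le c$. Each statement below holds with probability at least $1-2p^{-2}$.*

*(i) Let $p\le n$ and $y=x'\beta+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2)$ independent of $x$. If $\hat\sigma_{XY}$ is computed from the second half of the sample, then*

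$$\|\hat\Omega\hat\sigma_{XY}-\beta\|\le C\big\{(\sigma+\|\beta\|)\sqrt{p/n}+\eta\|\beta\|\big\}.$$

*(ii) Suppose instead that the assumptions hold for the joint vector $(y,x')'$, and that the regression residual has variance at most $K$. If $\hat\Omega$ is computed from this vector, then $\hat\beta=-\hat\Omega_{xy}/\hat\Omega_{yy}$ satisfies $\|\hat\beta-\beta\|\le C\eta$.*

Part (i) removes the factor $p^{\alpha+\delta}$ from the coefficient bound of Farnè and Montanari (2023), although it does not beat the least squares order $\sqrt{p/n}$. Part (ii) gives consistency with $p\gg n$ without assuming that $\beta$ is sparse.

## 4 | COMPARISON OF RATES

Table 1 concerns Gaussian data with bounded $s$, no weak entries and fixed $r$. The last two columns give the sample size, up to logarithms, beyond which each bound is small.

**TABLE 1** Spectral error bounds for $\Sigma_X^{-1}$.

| Result | Error bound | $\alpha=1,\ \delta=\frac13$ | $\alpha=\frac34,\ \delta=\frac12$ |
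|---|---|---|---|
| Farnè and Montanari (2023) | $p^{\alpha+\delta}\sqrt{\log p/n}$ | $p^{8/3}$ | $p^{5/2}$ |
| Fan et al. (2013), $\alpha=1$ | $p^\delta(\sqrt{\log p/n}+p^{-1/2})$ | $p^{2/3}$ | not covered |
| Theorem 1 | $\sqrt{(p^{1-\alpha}+p^\delta+\log p)/n}$ | $p^{1/3}$ | $p^{1/2}$ |

The POET bound does not require the absence of weak entries. If we also allow them, Theorem 1 gives $p^\delta\sqrt{\log p/n}$ at $\alpha=1$, without the term $p^{\delta-1/2}$.

## 5 | CONCLUSIONS

We have determined the Gaussian minimax rate for the inverse of a low rank plus sparse covariance matrix in terms of the factor strength, the residual degree and the number of weak entries per row. Detectable residual covariances cost only the square root of their number per row, even when the factors are latent and weak. The iteration (4) attains this dependence, and algebraically consistent solutions of (1) do not.

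Optimality is proved for bounded $\|S^*\|$. We do not claim that the dependence on $s$, or the extra logarithm for sub-Gaussian data, is sharp. The constants are conservative, and we have not assessed the estimator numerically.

## REFERENCES

Bandeira, A. S., & van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44, 2479–2506.

Cai, T. T., & Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40, 2389–2420.

Chen, R. Y., Gittens, A., & Tropp, J. A. (2012). The masked sample covariance estimator: An analysis using matrix concentration inequalities. *Information and Inference*, 1, 2–20.

El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Annals of Statistics*, 36, 2717–2756.

Fan, J., & Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association*, 117, 909–924.

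Fan, J., Liao, Y., & Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B*, 75, 603–680.

Fan, J., Yan, Y., & Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Farnè, M., & Montanari, A. (2020). A large covariance matrix estimator under intermediate spikiness regimes. *Journal of Multivariate Analysis*, 176, 104577. Conditions quoted from arXiv:1711.08950, Theorem 2.1.

Farnè, M., & Montanari, A. (2023). High-dimensional regression coefficient estimation by nuclear norm plus $l_1$ norm penalization. *Stat*, 12, e548.

Gittens, A., & Mahoney, M. W. (2016). Revisiting the Nyström method for improved large-scale machine learning. *Journal of Machine Learning Research*, 17(117), 1–65.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

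Hoerl, A. E., & Kennard, R. W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, 12, 55–67.

Koltchinskii, V., & Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 23, 110–133.

Levina, E., & Vershynin, R. (2012). Partial estimation of covariance matrices. *Probability Theory and Related Fields*, 153, 405–419.

Netrapalli, P., Niranjan, U. N., Sanghavi, S., Anandkumar, A., & Jain, P. (2014). Non-convex robust PCA. *Advances in Neural Information Processing Systems*, 27.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Wang, W., & Fan, J. (2017). Asymptotics of empirical eigenstructure for high dimensional spiked covariance. *Annals of Statistics*, 45, 1342–1374.

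## SUPPORTING INFORMATION

## S1 | PROOFS

Write $\Sigma=\Sigma_X$ and $\Omega=\Sigma^{-1}$. We use the following published results.

**(F1)** (Koltchinskii & Lounici, 2017, Theorem 9.) Let a centered vector satisfy Assumption 1, and let its covariance matrix have norm at most $v$ and trace at most $\tau$. For $t\ge1$, with probability at least $1-e^{-t}$, the sample covariance of $n$ copies has spectral error at most
$$C\big\{\sqrt{v(\tau+vt)/n}+(\tau+vt)/n\big\}.$$
Every linear image of $x$ qualifies. We always take $t=10\log p$.

**(F2)** (Tropp, 2012, Corollary 3.3.) For a fixed symmetric $H$ and a random symmetric $R$, $E\operatorname{tr}e^{H+R}\le\operatorname{tr}\exp(H+\log Ee^R)$.

**(F3)** (Bandeira & van Handel, 2016, Theorem 3.1.) Let $\mathcal G$ be $p\times p$ with independent standard normal entries. If the 0–1 matrix $M$ has at most $d$ ones in each row and column, then $E\|M\circ\mathcal G\|\le C\sqrt{d+\log p}$.

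**(F4)** (Fano's inequality; see Tsybakov, 2009, Chapter 2.) Suppose that $N\ge3$ parameters are pairwise at distance at least $\zeta$, and that their sample laws have pairwise Kullback–Leibler divergence at most $(\log N)/16$. Then any estimator has error at least $\zeta/2$ with probability at least $1/4$ under one of them.

### S1.1 | Auxiliary lemmas

In Lemmas 1 and 2, $M$ is a fixed symmetric 0–1 matrix. Its $i$th row $m_i$ has support $N_i$, with $|N_i|\le d$.

**Lemma 1.** *For $P,Q\in\mathbb R^{p\times r}$,*
$$\|M\circ(PQ')\|\le\sqrt d\,\|P\|_{2,\infty}\max_i\|Q_{N_i}\|\le\sqrt d\,\|P\|_{2,\infty}\|Q\|.$$

*Proof.* For unit vectors $u,v$,
$$|u'(M\circ PQ')v|=\Big|\sum_iu_i\,e_i'PQ'(m_i\circ v)\Big|\le\|P\|_{2,\infty}\max_i\|Q_{N_i}\|\sum_i|u_i|\,\|m_i\circ v\|.$$
Now use Cauchy–Schwarz and $\sum_i\|m_i\circ v\|^2\le d$. ∎

The next lemma is a masked covariance bound, included only as a tool. Its proof adapts the matrix concentration approach of Chen et al. (2012) and the decoupling approach of Levina and Vershynin (2012).

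**Lemma 2.** *Let $w$ be a centered vector satisfying Assumption 1, with covariance $\Gamma$ such that $\Gamma_{ii}\le C$ and $\|\Gamma\|\le Cs$. Let $W$ be the error of the sample covariance of $n\ge C_0d\log p$ copies. Then $\|M\circ W\|\le C\omega$ with probability at least $1-p^{-5}$.*

*Proof. General case.* Let $R=M\circ ww'$. For a unit vector $u$, put $g_i=\|m_i\circ u\|$, so that $\|g\|^2\le d$. The coordinate $(Ru)_i=w_i\,w'(m_i\circ u)$ is a product of two variables with $\psi_2$ norms at most $C$ and $C\sqrt s\,g_i$.

For $\ell\ge2$, expand $u'R^\ell u=(Ru)'R^{\ell-2}(Ru)$ in coordinates. Each term is a product of $2\ell$ linear forms in $w$, so Hölder's inequality gives
$$|E\,u'R^\ell u|\le(C\ell)^\ell s\,g'M^{\ell-2}g\le(C\ell)^\ell s\,d^{\ell-1}.$$
Summing the exponential series and using $\log Y\preceq Y-I$, we get
$$\log Ee^{\theta R}\preceq\theta ER+C\theta^2sd\,I\qquad(|\theta|\le c/d).$$
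Applying (F2) $n$ times yields $E\operatorname{tr}e^{\pm n\theta M\circ W}\le p\,e^{Cn\theta^2sd}$. Take $\theta=\sqrt{\log p/(nsd)}$, which is at most $c/d$, and apply Markov's inequality.

*Gaussian case.* Let $X,Y$ be independent $p\times n$ matrices with independent $N(0,\Gamma)$ columns. Put $\ell=\lceil5\log p\rceil$ and $[\,\cdot\,]=(E\|\cdot\|^\ell)^{1/\ell}$. Jensen's inequality and the rotation $(X,Y)\mapsto(X+Y,X-Y)/\sqrt2$ give
$$n[M\circ W]\le[M\circ(XX'-YY')]\le2[M\circ XY'].$$
Increasing the covariance of a centered Gaussian vector in the semidefinite order cannot decrease the expectation of a convex function. Thus, at the price of a factor $C\sqrt s$, we may take $X$ to have independent standard entries.

Given $Y$, the rows of $M\circ XY'$ are then independent Gaussian vectors. Row $i$ has covariance $Y_{N_i}Y_{N_i}'\preceq y_*^2I$ on $N_i$, where $y_*=\max_i\|Y_{N_i}\|$. The same comparison gives
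$$n[M\circ W]\le C\sqrt s\,[y_*]\,[M\circ\mathcal G].$$
The Gaussian singular value bound $P\{\|Y_{N_i}\|>C\sqrt s(\sqrt n+\sqrt d+t)\}\le e^{-t^2/2}$ and a union bound give $[y_*]\le C\sqrt{sn}$. By (F3) and Gaussian concentration, $[M\circ\mathcal G]\le C\sqrt{d+\log p}$. Markov's inequality completes the proof. ∎

### S1.2 | Proof of Theorem 1

**Step 1: the first half of the sample.** Let $Q=I-UU'$. Apply (F1) to $(U'\Sigma U)^{-1/2}U'x$ and to $Qx$. The covariance of $Qx$ has norm at most $s$ and trace at most $Kp$. We obtain $U'\hat\Sigma_0U\succeq U'\Sigma U/2$, and therefore

$$\lambda_r(\hat\Sigma_0)\ge\lambda/2,\qquad\lambda_{r+1}(\hat\Sigma_0)\le\|Q\hat\Sigma_0Q\|\le C(s+p/n). \tag{S1}$$

Since $\hat\Sigma_0\succeq(\lambda/2)AA'$, it follows that $\|QA\|^2\le C(s+p/n)/\lambda\le3/4$. Hence all singular values of $A'U$ are at least $1/2$.

Condition on such an $A$, and define
$$H=U(A'U)^{-1},\qquad\Pi=I-HA',\qquad G_0=A'L^*A.$$
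Then $A'H=I$, $\Pi L^*=0$ and $L^*=HG_0H'$. Moreover,

$$\|H\|_{2,\infty}\le2\sqrt\nu,\qquad\|\Pi\|\le3,\qquad G_0\succeq(\lambda/4)I. \tag{S2}$$

**Step 2: the second half.** Put $w=\Pi x$ and $z=G_0^{-1/2}A'x$. The covariance $\Gamma=\Pi S^*\Pi'$ of $w$ satisfies $\|\Gamma\|\le9s$ and $\Gamma_{ii}\le2K+8\nu s\le C$. The covariance of $z$ has norm at most $1+4s/\lambda\le2$. The sample covariance error of $(w,z)$ has blocks
$$W=\Pi(\hat\Sigma-\Sigma)\Pi',\quad J=\Pi(\hat\Sigma-\Sigma)AG_0^{-1/2},\quad W_z=G_0^{-1/2}A'(\hat\Sigma-\Sigma)AG_0^{-1/2}.$$

Let $M_{ij}=\mathbb 1\{|S^*_{ij}|>\rho\}$, with row supports $N_i$. Lemma 2, together with (F1) applied to $z$ and to pairs of coordinates of $w$, gives

$$\|W\|_\infty\le C\sqrt{\log p/n},\qquad\|M\circ W\|\le C\omega,\qquad\|W_z\|\le C\sqrt{q/n}\le\tfrac14. \tag{S3}$$

For a nonempty index set $I$, let $v_I$ be the norm of the covariance of $w_I$, and put $h=v_I+|I|/n$. The covariance of $(w_I/\sqrt h,z)$ has norm at most 3 and trace at most $C(|I|/h+r)\le Cn$. By (F1) and $q\le n$,
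$$\|J_I\|\le C\sqrt{(|I|+hq)/n}\le C\sqrt{(|I|+v_Iq)/n}.$$
Taking $I$ to be a singleton, a set $N_i$, or the full index set, we get

$$\|J\|_{2,\infty}\le C\sqrt{\frac qn},\qquad\max_i\|J_{N_i}\|\le C\sqrt{\frac{d+sq}n},\qquad\|J\|\le C\sqrt{\frac{p+sq}n}. \tag{S4}$$

By a union bound, (S1)–(S4) hold with probability at least $1-p^{-2}$. Their constants do not depend on $C_0$ or $C_1$. Since $q\le\sqrt n$, we can choose $C_1$ so that

$$\|W\|_\infty+6\|J\|_{2,\infty}^2\le\rho/16. \tag{S5}$$

We then choose $C_0$ large enough that $\rho<1/2$ and $\lambda\ge4ad\rho$. The rest of the proof is deterministic.

**Step 3: an exact error formula.** Fix $t$, and abbreviate $\Delta=\Delta_t=S^*-S_t$ and $\psi=\psi_t$. Put
$$Z=\hat\Sigma-S_t,\qquad G=A'ZA,\qquad D=\Pi ZA,\qquad V=(G+\psi I)^{-1}.$$
The existence of $V$ is checked in Step 4. Since $Z=(\hat\Sigma-\Sigma)+L^*+\Delta$,

$$G=G_0+G_0^{1/2}W_zG_0^{1/2}+A'\Delta A,\qquad D=JG_0^{1/2}+\Pi\Delta A. \tag{S6}$$

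From $I=\Pi+HA'$ we have $ZA=D+HG$ and $Z=\Pi Z\Pi'+DH'+HD'+HGH'$. Using $GV=I-\psi V$, we find
$$Z-\mathcal N_\psi(Z)=\Pi Z\Pi'+\psi HH'-(D-\psi H)V(D-\psi H)'.$$
The matrix thresholded in (4) is therefore $S^*+F$, where

$$F=W-HA'\Delta-\Pi\Delta AH'+\psi HH'-(D-\psi H)V(D-\psi H)'. \tag{S7}$$

**Step 4: contraction in maximum norm.** We prove by induction that

$$|(\Delta_t)_{ij}|\le\min(|S^*_{ij}|,\rho_t)\qquad\text{for all }i,j. \tag{S8}$$

This holds at $t=0$, because $|S^*_{ij}|\le K$. Assume it at $t$. Then $\Delta$ is symmetric with at most $d$ nonzeros per row, so
$$\|\Delta\|\le d\rho_t,\qquad\|\Delta\|_{2,\infty}\le\sqrt d\rho_t,\qquad\|\Pi\Delta\|_{2,\infty}\le\sqrt d\rho_t+2\sqrt\nu\,d\rho_t\le2\sqrt d\rho_t.$$
Also $\psi\le ad\rho_t$ and $G_0+\psi I\succeq ad\rho_tI$. By (S3) and (S6),
$$G+\psi I\succeq(3/4-1/a)(G_0+\psi I)\succeq(G_0+\psi I)/2.$$
Thus $V\succ0$ exists, and

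$$\|G_0^{1/2}V^{1/2}\|^2\le2,\qquad\|V\|\le\min\{2/(ad\rho_t),\,8/\lambda\}. \tag{S9}$$

The second, third and fourth terms of (S7) have maximum norms at most $2\sqrt{\nu d}\rho_t$, $4\sqrt{\nu d}\rho_t$ and $4a\nu d\rho_t$. The last term has maximum norm at most
$$\|(JG_0^{1/2}+\Pi\Delta A-\psi H)V^{1/2}\|_{2,\infty}^2\le6\|J\|_{2,\infty}^2+(24/a+24a\nu d)\rho_t.$$
Now $6\sqrt{\nu d}+28a\nu d+24/a\le0.058<1/16$. With (S5), this gives $\|F\|_\infty\le\rho_t/8$.

If entry $(i,j)$ survives thresholding, its new error is $|F_{ij}|\le\rho_t/8<|S^*_{ij}|$. Otherwise its new error is $|S^*_{ij}|\le3\rho_t/8$. Since $\rho_{t+1}\ge\rho_t/2$, (S8) follows at $t+1$.

At $t=T$ we have $\psi=0$, $G\succ0$, $\hat L=ZAG^{-1}A'Z$ and $A'\hat LA=G$. So $\hat L\succeq0$ has rank $r$, which proves (i).

**Step 5: contraction in spectral norm.** Let $t\ge t_0$, so that $\rho_t=\rho$ and $\psi=0$. Every entry with $M_{ij}=1$ survives thresholding, and on these entries $\Delta_{t+1}=-F$. By (S8), the remaining part of $\Delta_{t+1}$ is dominated in absolute value by the nonnegative matrix defining $b$. Hence
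$$\|\Delta_{t+1}\|\le\|M\circ F\|+b.$$

Lemma 1, (S2) and the symmetry of $M$ give
$$\|M\circ(HA'\Delta+\Pi\Delta AH')\|\le8\sqrt{\nu d}\,\|\Delta\|.$$
Write $DV^{1/2}=P_1+P_2$, with $P_1=JG_0^{1/2}V^{1/2}$ and $P_2=\Pi\Delta AV^{1/2}$. By (S9), $P_1$ obeys the bounds (S4) up to a factor $\sqrt2$, while
$$\|P_2\|\le3\sqrt{8/\lambda}\,\|\Delta\|,\qquad\|P_2\|_{2,\infty}\le2\rho\sqrt{8d/\lambda}.$$
Three more applications of Lemma 1 give
$$\|M\circ P_1P_1'\|\le C\frac{\sqrt{dq(d+sq)}}n\le C\sqrt{\frac{sd}n}\le C\omega,$$
$$\|M\circ P_1P_2'\|\le C\sqrt{\frac{dq}{n\lambda}}\,\|\Delta\|,\qquad\|M\circ P_2P_2'\|\le\frac{48d\rho}\lambda\|\Delta\|.$$
The first line uses $q(d+q)\le n$. The term with $P_2P_1'$ is the transpose of the one with $P_1P_2'$.

By Assumptions 2 and 3, the coefficients of $\|\Delta\|$ sum to at most $1/2$. Together with (S3) and (S7), this yields
$$\|\Delta_{t+1}\|\le\tfrac12\|\Delta_t\|+C\omega+b.$$
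Since $\|\Delta_{t_0}\|\le d\rho$, we obtain $\|\Delta_T\|\le\rho+2C\omega+2b$. As $\rho\le C_1\omega$, (ii) follows. Parts (i) and (ii) also give the statement on algebraic consistency.

**Step 6: the inverse.** Take $t=T$. Both $\hat\Omega$ and $\Omega$ lie between $0$ and $2KI$. So (iii) follows from (ii) if $\|\Delta\|>1/(2K)$. Otherwise $\hat S\succeq I/(2K)$, $\|\hat S\|\le2s$ and $\hat\Omega=(\hat L+\hat S)^{-1}$.

Let $\hat H=ZAG^{-1}=H+DV$, so that $\hat L=\hat HG\hat H'$. From (S3), (S4), (S6) and (S9),

$$\|\hat H-H\|\le C\sqrt{\frac{p+sq}{n\lambda}}+\frac{C\|\Delta\|}\lambda,\qquad\|G^{-1}-G_0^{-1}\|\le\frac C\lambda\Big(\sqrt{\frac qn}+\|\Delta\|\Big). \tag{S10}$$

The second bound uses $G^{-1}-G_0^{-1}=V(G_0-G)G_0^{-1}$.

We have $\hat\Omega-\Omega=\hat\Omega(\Delta+L^*-\hat L)\Omega$ and
$$L^*-\hat L=(H-\hat H)G_0H'+\hat HG(G^{-1}-G_0^{-1})G_0H'+\hat HG(H-\hat H)'.$$
The large matrices $G_0$ and $G$ are absorbed by the inverses. Indeed, $\Omega HG_0=\Omega L^*A=(I-\Omega S^*)A$, and $S^*\preceq\Sigma$ gives
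$$\|\Omega S^*\|\le\|\Omega^{1/2}\|\,\|\Omega^{1/2}(S^*)^{1/2}\|\,\|(S^*)^{1/2}\|\le\sqrt{Ks}.$$
Likewise, $\hat\Omega\hat HG=(I-\hat\Omega\hat S)A$ has norm at most $C\sqrt s$. Therefore, by (S10) and $1\le s\le\lambda$,
$$\|\hat\Omega-\Omega\|\le C\big(\|\Delta\|+\sqrt s\,\|\hat H-H\|+s\|G^{-1}-G_0^{-1}\|\big)\le C\|\Delta\|+C\sqrt{\frac{s(p+sq)}{n\lambda}}.$$
Finally, $r\le\nu p$ implies $sr\le Kd\nu p\le Kp$, and $s^2\log p/(n\lambda)\le s\log p/n\le\omega^2$. This proves (iii). ∎

### S1.3 | Proof of Theorem 2

**Upper bound.** If $\lambda\ge C_0(K+p/n+d\sqrt{\log p/n})$, use Theorem 1 with $s\le K$ and $b\le k\rho$, recalling that the error never exceeds $2K$.

Suppose that this inequality fails. The additional hypothesis gives $d\sqrt{\log p/n}\le\max(\sqrt\lambda,\sqrt{p/n})$. Hence $\lambda\le C(1+p/n)$, and so $\varepsilon_n\ge c\min(1,\sqrt{p/n})$. When $p\le cn$, the estimator $\hat\Sigma^{-1}$ attains this order, by (F1) applied to $\Sigma^{-1/2}x$. When $p>cn$, the zero matrix attains it.

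**Lower bound.** It suffices to obtain each of the four orders below, since their maximum is at least $c\varepsilon_n$.

Let $h=\lfloor p/2\rfloor$, and let $\mathcal I$ be the last $h$ coordinates. Let $u_1,\dots,u_r$ be normalized indicators of disjoint sets of size $\lfloor h/r\rfloor$ outside $\mathcal I$. Put $\Lambda=1+\lambda$ and $L_0=\Lambda\sum_ju_ju_j'$. All the low rank matrices used below have $\nu\le8r/p\le c_0/d$.

*(a) Loadings.* Take $S^*=I$. Replace $u_1$ in $L_0$ by $\sqrt{1-t^2}\,u_1+t\tau/\sqrt h$, where $\tau\in\{\pm1\}^{\mathcal I}$ and $t^2\le1/2$. The Varshamov–Gilbert bound provides $e^{ch}$ sign vectors at pairwise Hamming distance at least $h/8$.

The angle $\phi$ between any two resulting vectors satisfies $t/2\le\sin\phi\le2t$. The inverse covariance matrices are at distance $\Lambda(1+\Lambda)^{-1}\sin\phi\ge t/4$. The divergence per observation is $\Lambda^2\sin^2\phi/\{2(1+\Lambda)\}\le2\Lambda t^2$. By (F4) with $t^2=c\min\{1,p/(n\Lambda)\}$, we obtain the order $\min\{1,\sqrt{p/(n\Lambda)}\}$.

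In the remaining constructions, $L^*=L_0$ and $S^*=I+\Phi$, where $\Phi$ is supported on $\mathcal I\times\mathcal I$ and $\|\Phi\|\le1/2$. Two such models have inverse covariance matrices at distance at least $\frac49\|\Phi-\bar\Phi\|$. Their divergence per observation is at most $C\|\Phi-\bar\Phi\|_F^2$.

*(b) Variances.* The family $\Phi=c\sqrt{\log p/n}\,e_je_j'$, $j\in\mathcal I$, gives the order $\sqrt{\log p/n}$ by (F4).

*(c) Detectable covariances.* By (b), we may assume that $d$ exceeds a large constant. Consider symmetric $d\times d$ sign matrices with zero diagonal. By the standard norm bound for random sign matrices, at least half of them have norm at most $C\sqrt d$. A Hamming ball of relative radius $1/8$ contains at most a fraction $e^{-cd^2}$ of all such matrices. Greedy selection therefore gives $e^{cd^2}$ matrices $\Xi_j$ with $\|\Xi_j\|\le C\sqrt d$ and
$$\|\Xi_j-\Xi_l\|\ge\|\Xi_j-\Xi_l\|_F/\sqrt d\ge c\sqrt d\qquad(j\ne l).$$

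On a block of $d$ coordinates, put $\Phi_j=3\rho\,\Xi_1+c'\Xi_j/\sqrt n$, with $c'$ a small constant. No entry is weak, and $\|\Phi_j\|\le C\rho\sqrt d\le1/2$ because $n\ge C_0d\log p$. The sample divergences are at most $Cc'^2d^2$. So (F4) gives the order $\sqrt{d/n}$.

*(d) Weak covariances.* This part follows the construction of Cai and Zhou (2012). Let $k\ge1$ and $m=\lfloor h/3\rfloor$. Draw $\Theta$ uniformly from the $m\times2m$ 0–1 matrices with row sums $k$ and column sums at most $k$. Independently, draw $\tau$ uniformly from $\{0,1\}^m$. Let $\Phi$ be the symmetric bipartite matrix with off-diagonal block $t\operatorname{diag}(\tau)\Theta$, where
$$t=c'\min(\sqrt{\log p/n},\,1/k).$$
Its absolute row sums are at most $tk\le1/2$, so the model belongs to the class.

Fix $i$, and condition on everything except $\tau_i$ and row $i$ of $\Theta$. Fewer than $m$ columns are full. Thus the support of this row is a uniform $k$-subset of a set of at least $m$ columns. Denote its indicator in $\mathbb R^p$ by $v$.

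If $\tau_i=0$, the law $P_0=N(0,\Sigma_0)$ does not depend on $v$, and $\Sigma_0e_i=e_i$. If $\tau_i=1$, the law $P_v$ has covariance $\Sigma_0+tD_v$, where $D_v=e_iv'+ve_i'$. Gaussian integration gives
$$\int\frac{dP_v\,dP_{\bar v}}{dP_0}=\det(I-t^2\Sigma_0^{-1}D_v\Sigma_0^{-1}D_{\bar v})^{-1/2}=(1-t^2v'\Sigma_0^{-1}\bar v)^{-1}.$$

By the Neumann series, the $\mathcal I$ block of $\Sigma_0^{-1}$ has absolute row sums at most 2. So the vector $g=|\Sigma_0^{-1}v|$ has entries in $[0,2]$ and sum at most $2k$. In particular, $t^2g'\bar v\le1/2$.

The expectation of a convex function of a sum sampled without replacement is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). For an independent copy $\bar v$ of $v$, this gives
$$E(1-t^2v'\Sigma_0^{-1}\bar v)^{-2n}\le Ee^{4nt^2g'\bar v}\le\Big\{1+\frac km\big(e^{8nt^2}-1\big)\Big\}^k\le2.$$
The last step holds for $c'$ small in terms of $\gamma$, because $k^2/m\le7p^{-2\gamma}$ and $e^{8nt^2}\le p^{8c'^2}$.

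The conditional sample laws given $\tau_i=1$ and $\tau_i=0$ thus have $\chi^2$ divergence at most 1, and total variation distance at most $1/2$. Any estimator of $\tau$ consequently errs in each coordinate with probability at least $1/4$. It therefore errs in at least $m/8$ coordinates with probability at least $1/8$.

If $\tau$ and $\bar\tau$ differ in at least $m/8$ coordinates, applying the off-diagonal blocks to the vector of ones shows that $\|\Phi-\bar\Phi\|\ge tk/4$. Given $\tilde\Omega$, estimate $\tau$ from the nearest inverse covariance matrix in this finite family. The triangle inequality then gives a lower bound of order $tk\asymp\min(1,k\sqrt{\log p/n})$. ∎

### S1.4 | Proof of Theorem 3

Take $L^*=L_0$ as above, with $r=1$. Choose a set $\mathcal D\subset\mathcal I$ of size $d$. Let $S^*$ have unit diagonal, entries $2\rho$ between distinct coordinates of $\mathcal D$, and zeros elsewhere. Since $2\rho d\le1/2$, we have $\Sigma\in\mathcal C(1,d,0,\lambda)$. The normalized indicator $u$ of $\mathcal D$ is an eigenvector of $\Sigma$, with eigenvalue $\theta\in[1,3/2]$.

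Consider an algebraically consistent solution, and put $R=\hat\Sigma_X-\hat\Sigma_A$. Since $\hat S_A\succ0$, all small symmetric perturbations of $\hat S_A$ are feasible. First-order optimality in $S$ gives a number $t\ge0$ such that
$$R_{ii}\ge0,\qquad|R_{ij}|\le t\quad(i\ne j),\qquad R_{ij}=t\quad(i\ne j,\ i,j\in\mathcal D).$$
This holds for each version of (1) in the statement. If $R=0$, take $t=0$.

Choose two disjoint pairs of coordinates in $\mathcal I\setminus\mathcal D$, and consider the $2\times2$ block between them. On this block $\hat S_A$ vanishes, so the block of $\hat\Sigma_A$ has rank at most one. The smaller singular value of the same block of $\hat\Sigma_X$ is therefore at most $2t$.

The law of that block of $\hat\Sigma_X$ depends only on $n$. After multiplication by $\sqrt{2n}$, it converges to a matrix of independent standard normal entries. Hence, with probability at least $0.95$, $t\ge c/\sqrt n$ for all solutions under consideration simultaneously.

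By Chebyshev's inequality, $u'\hat\Sigma_Xu\le\theta+C/\sqrt n$ with probability at least $0.95$. On both events, for $d$ above a constant,
$$0<u'\hat\Sigma_Au\le\theta+C/\sqrt n-t(d-1)\le\theta-cd/\sqrt n.$$
Since $u'\hat\Sigma_A^{-1}u\ge1/(u'\hat\Sigma_Au)$ and $u'\Omega u=1/\theta$, the claim follows. ∎

### S1.5 | Proof of Corollary 1

(i) Since $\eta\le c$, we have $\hat\Omega=(\hat L+\hat S)^{-1}$ on the event of Theorem 1. Step 3 at $t=T$ gives
$$R:=\hat\Sigma-\hat L-\hat S=W+\Pi\Delta\Pi'-DVD'.$$
Using (F1) for $W$, and the bounds on $P_1$ and $P_2$ from Step 5, we get $\|R\|\le C(\sqrt{p/n}+\eta)\le C$.

Let $X$ be the $n\times p$ design matrix of the second half and $\varepsilon$ its error vector. Then
$$\hat\Omega\hat\sigma_{XY}-\beta=\hat\Omega R\beta+\hat\Omega X'\varepsilon/n.$$
Given all the predictors, the last term is centered Gaussian with covariance
$$\sigma^2(\hat\Omega+\hat\Omega R\hat\Omega)/n\preceq C\sigma^2I/n.$$
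Its norm is at most $C\sigma\sqrt{p/n}$ with probability at least $1-e^{-p}$. This proves (i).

(ii) Let $\Omega$ now be the inverse covariance matrix of the joint vector. Block inversion gives $\beta=-\Omega_{xy}/\Omega_{yy}$. Here $\Omega_{yy}$ is the reciprocal of the residual variance, so $\Omega_{yy}\ge1/K$. Also $\|\Omega_{xy}\|\le K$. Theorem 1 gives $\|\hat\Omega-\Omega\|\le C\eta\le1/(2K)$. Hence $\hat\Omega_{yy}\ge1/(2K)$, and $\|\hat\beta-\beta\|\le C\|\hat\Omega-\Omega\|\le C\eta$. ∎
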